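# Overidentified quantile estimators: Newey–Smith bias theory without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the $1/n$ bias of exact GMM and generalized empirical likelihood (GEL) estimators of overidentified instrumental variable quantile regression (IVQR) models. The sample moments are not smoothed, and the result concerns the actual mean of the estimator. When the overidentifying instruments are continuous and the minimizer is selected symmetrically, the formulas of Newey and Smith (2004) hold with the indicator evaluated at the midpoint of its jump. The oscillating bias term of just-identified quantile estimators disappears. Empirical likelihood therefore keeps its bias advantage, and a plug-in correction removes the entire $1/n$ bias. In the structural IVQR model, the bias in the attained quantile level is distribution free. With $k$ regressors and $m$ instruments it equals $(\frac12-\tau)\{k+\gamma(m-k)\}/n+o(1/n)$, where $\gamma=-1$ for GMM with the conventional weights, $0$ for empirical likelihood, $1$ for two-step GMM and exponential tilting, and $2$ for continuous updating.

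**JEL Classification:** C13, C21, C26.

**Keywords:** non-smooth estimators, overidentification, higher-order bias, empirical likelihood, exact estimators, instrumental variable quantile regression.

## 1 Introduction

When the IVQR model of Chernozhukov and Hansen (2005) has more instruments than regressors, a researcher must choose among several first-order equivalent estimators. They include GMM, the continuously updated estimator (CUE), exponential tilting (ET), and empirical likelihood (EL). For smooth moments, the standard guide to this choice is the higher-order bias (Nagar, 1959; Rilstone et al., 1996; Newey and Smith, 2004). In particular, overidentification adds bias components to GMM that EL does not have.

These results require differentiable sample moments. For quantile moments, the first-order theory of GEL is known (Parente and Smith, 2011), but to our knowledge its bias is not. Franguridi, Gafarov, and Wüthrich (2020, henceforth FGW) study the bias of exact IVQR estimators in just-identified models. They find that discontinuity produces components with no smooth counterpart, including one that oscillates with $n\tau$. They set aside overidentification and estimated weights.

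Overidentification changes the problem. The sample moments no longer vanish at the optimum, and their remaining value amplifies the roughness of the criterion. The resulting fluctuations of the estimator are far larger than the bias to be computed. This paper makes three contributions.

**Bias formula.** Theorem 1 gives the mean of exact GMM and GEL estimators up to $O(n^{-1-c})$ for some $c>0$. It holds for every quantile level and along all sample sizes, and it allows for an intercept, discrete covariates, and estimated weights. Its main restriction is that $m-k$ of the instruments be continuously distributed.

**A distribution-free comparison.** Corollary 2 evaluates the probability that a new outcome falls below the fitted quantile. To order $1/n$, this probability depends only on $\tau$, $k$, $m$, and the choice of estimator.

**A method for means of non-smooth minimizers.** We do not expand the estimator. We compare it with the minimizer of a linearized criterion, whose mean is given by an exact stationarity identity. The difference between the two has negligible mean because of a reflection symmetry. Estimated weights and lattice effects break this symmetry, so we first convert them into a small change in the distribution of the instruments.

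**Outline.** Section 2 defines the estimators. Section 3 states the assumptions and two preliminary results. Section 4 gives the bias formula and its consequences, and Section 5 discusses practice. The appendices contain the remaining proofs.

## 2 Setup and background

### 2.1 The model and the estimators

We observe i.i.d. $(Y_i,W_i,Z_i)$, $i=1,\dots,n$, with $W_i\in\mathbb R^k$, $Z_i\in\mathbb R^m$, and $m>k$. For a fixed $\tau\in(0,1)$, the parameter $\theta_0\in\Theta$ solves
$$\mathbb E g_i(\theta_0)=0,\qquad g_i(\theta)=Z_i(1\{Y_i\le W_i'\theta\}-\tau).\tag{1}$$
Write $S(\theta)=\sum_i g_i(\theta)$, $g_i=g_i(\theta_0)$, and $\varepsilon_i=Y_i-W_i'\theta_0$. The GMM and GEL criteria are
$$Q_n(\theta)=S(\theta)'\hat\Xi S(\theta)\qquad\text{and}\qquad Q_n(\theta)=2n\sup_\lambda\sum_{i=1}^n\rho(\lambda'g_i(\theta)).$$
Here $\hat\Xi$ is a symmetric weighting matrix. The function $\rho:\mathbb R\to[-\infty,\infty)$ is concave and satisfies
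$$\rho(x)=-x-x^2/2+\rho_3x^3/6+O(x^4)\quad\text{as }x\to0.$$
EL, ET, and CUE correspond to $\log(1-x)$, $1-e^x$, and $-x-x^2/2$, with $\rho_3=-2$, $-1$, and $0$.

The hyperplanes $\{\theta:Y_i=W_i'\theta\}$ divide $\mathbb R^k$ into open convex *cells*, and $Q_n$ is constant on each cell. A *symmetric rule* measurably assigns to each bounded cell $C$ a point $\mathrm{cen}(C)$ in its closure, with $\mathrm{cen}(a-C)=a-\mathrm{cen}(C)$ for all $a\in\mathbb R^k$. Examples are the barycenter and the average of the corners. The latter has the same mean as a corner drawn at random.

An *exact estimator* $\hat\theta$ applies a symmetric rule to a cell that minimizes $Q_n$ among those meeting $\Theta$. Ties between cells may be broken arbitrarily. If this does not define a point of $\Theta$, any point of $\Theta$ may be used.

### 2.2 Complications due to overidentification

The just-identified case suggests that no smooth formula should hold.

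**Example 1.** Let $W=Z=1$ and $Y\sim\mathrm{Uniform}(0,1)$. The minimizing cell is $(Y_{(j)},Y_{(j+1)})$, where $j$ is an integer nearest to $n\tau$. Its midpoint has bias
$$\frac{(j-n\tau)+(\frac12-\tau)}{n+1}.$$
The term $j-n\tau$ is the oscillating component emphasized by FGW. $\square$

With $m>k$ there is a second difficulty, which we describe heuristically. Moving $\theta$ by $r/n$ crosses about $r$ hyperplanes and adds noise of size $\sqrt r$ to $S$. Since $S$ is of size $\sqrt n$ at the optimum, the noise in $Q_n$ is $\sqrt{nr}$, while curvature contributes $r^2$. The two balance at $r=n^{1/3}$.

This is the cube-root mechanism of Kim and Pollard (1990), which Hong and Li (2024) found in misspecified non-smooth GMM. Here it moves $\hat\theta$ by about $n^{-2/3}$, and we need the mean of that movement to within $o(1/n)$.

## 3 Higher-order properties of exact estimators

### 3.1 Assumptions and a Bahadur–Kiefer bound

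An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $X\lesssim r$, or $X=\tilde O(r)$, if $|X|\le r(\log n)^C$ w.o.p. for some $C$. Positive constants $c,C$ may change from line to line.

**Assumption 1 (Conditional density).** The residual has a uniformly bounded conditional density $f(e|W,Z)$. On a fixed neighborhood of $e=0$, this density is uniformly bounded away from zero and has two uniformly bounded derivatives in $e$.

Write $f=f(0|W,Z)$, $\dot f=\partial_e f(0|W,Z)$, $G=\mathbb E[fZW']$, and $\Omega=\mathbb E[gg']$.

**Assumption 2 (Support and identification).** $W$ and $Z$ are bounded. The set $\Theta$ is compact, and $\theta_0$ is an interior point and the only solution of (1) in $\Theta$. The matrix $\Omega$ is nonsingular.

**Assumption 3 (Continuous overidentifying instruments).** $Z=(Z_1',Z_2')'$, where $Z_1\in\mathbb R^k$ and $\mathbb E[fZ_1W']$ is nonsingular. Given $(W,Z_1)$, the vector $Z_2$ has a density that is at most $C$ everywhere and at least $c$ on a ball of radius $c$. The center of the ball may depend measurably on $(W,Z_1)$.

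**Assumption 4 (GMM weights).** $\hat\Xi=\Xi+n^{-1}\sum_i\xi_i+\tilde O(n^{-2/3})$, where $\Xi$ is positive definite and $\xi_i$ is a bounded, centered, symmetric matrix function of observation $i$.

Assumption 3 imposes no continuity on $W$ or $Z_1$. For GEL, set $\Xi=\Omega^{-1}$. Define
$$A=G'\Xi G,\qquad H=A^{-1}G'\Xi,\qquad P=\Xi-\Xi GH,\qquad V=H\Omega H'.$$

**Proposition 1.** *Under Assumptions 1–4, exact GMM and GEL estimators satisfy*
$$\hat\theta-\theta_0=-n^{-1}HS(\theta_0)+\tilde O(n^{-2/3}).$$

*Proof.* See Lemma A.4. $\square$

### 3.2 The mean of a linearized minimizer

The next identity takes the place of a first-order condition. The use of stationarity goes back to Groeneboom (1989), and the envelope argument is close to Pimentel (2014).

Let $\{(x_i,w_i,z_i)\}$ be a Poisson process with intensity $dx\,\nu(dw,dz)$, where $\nu$ is finite with bounded support. Put
$$X(u)=\sum_i z_i(1\{x_i\le w_i'u\}-1\{x_i\le0\}),\qquad G_\nu=\int zw'\,d\nu .$$
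Here and below, we minimize over closures of cells, giving a boundary point the value of the step function on the cell in question.

**Proposition 2.** *Fix $\bar u\in\mathbb R^k$ and $y\in\mathbb R^m$. The minimizer $L$ of $(u-\bar u)'A(u-\bar u)+2y'X(u)$ is almost surely unique, and*
$$\mathbb EL=\bar u-A^{-1}G_\nu'y.$$

*Proof.* Let $p=\bar u-A^{-1}G_\nu'y$ and $X^\circ(u)=2y'(X(u)-G_\nu u)$. Up to a constant, the criterion is $(u-p)'A(u-p)+X^\circ(u)$. Call its minimum $J(p)$. Poisson tail bounds show that $J(p)$ and all minimizers are integrable.

The field $X^\circ$ is centered and has stationary increments. The law of $J(p)-X^\circ(p)$ therefore does not depend on $p$, and $\mathbb EJ$ is constant. Any measurable minimizer $L$ satisfies
$$J(p+h)\le J(p)+2h'A(p-L)+h'Ah .$$
Take expectations and let $h\to0$ from every direction. This gives $\mathbb EL=p$. Applying this to the minimizers with the largest and smallest value of each coordinate proves uniqueness. $\square$

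## 4 Higher-order bias of exact estimators

### 4.1 Bias formula

Let $\kappa=\frac12-\tau$ and
$$\begin{aligned}
b_I&=H\,\mathbb E\big[Z\big(\kappa f\,W'HZ-\tfrac12\dot f\,W'VW\big)\big],\\
b_G&=-A^{-1}\mathbb E\big[W\big(\kappa f\,Z'PZ-\dot f\,W'H\Omega PZ\big)\big],\\
b_\Xi&=-A^{-1}G'\,\mathbb E[\xi(I-GH)g],\\
b_\Omega&=H\,\mathbb E[gg'Pg].
\end{aligned}$$

**Theorem 1.** *Suppose that $m>k$ and Assumptions 1–4 hold. Every exact estimator satisfies*
$$\mathbb E\hat\theta-\theta_0=\frac bn+O(n^{-1-c})$$
*for some $c>0$, where*
$$b=\begin{cases}b_I+b_G+b_\Xi&\text{for GMM},\\ b_I+(1+\rho_3/2)\,b_\Omega&\text{for GEL}.\end{cases}$$

*Proof.* Appendix A constructs an auxiliary minimizer $T^0$, a random slope $v$, and a deterministic vector $\mu$. Lemmas C.1 and C.2 give
$$n\mathbb E(\hat\theta-\theta_0)=\mathbb ET^0-A^{-1}\mathbb Ev+O(n^{-c}),\qquad \mathbb ET^0=-H\mu+b_I+b_G+O(n^{-c}).$$
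By Lemma A.4, up to $\tilde O(n^{-1/4})$, the vector $-A^{-1}\mathbb Ev$ equals $H\mu+b_\Xi$ for GMM and $H\mu-b_G+(1+\rho_3/2)b_\Omega$ for GEL. Adding these expressions proves the theorem. $\square$

When $\Xi=\Omega^{-1}$, we have $H\Omega P=0$, so the second term of $b_G$ vanishes. Two efficient weighting matrices are common. The *conventional* one, used by Chernozhukov and Hong (2003) and Chen and Lee (2018), is $\{\tau(1-\tau)n^{-1}\sum_iZ_iZ_i'\}^{-1}$. The *two-step* one is $\{n^{-1}\sum_ig_i(\bar\theta)g_i(\bar\theta)'\}^{-1}$, where $\bar\theta$ is a preliminary exact GMM estimator. Let $\bar H$ be the matrix $H$ of that preliminary estimator.

**Corollary 1.** *Under Assumptions 1–3, two-step GMM has*
$$b=b_I+b_G+b_\Omega+b_W,\qquad b_W=-2\kappa H\,\mathbb E[fZ\,W'(\bar H-H)Z],$$
*provided that the preliminary weights satisfy Assumption 4. If $\Pr(\varepsilon\le0|Z)=\tau$, conventional GMM has $b=b_I+b_G$.*

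*Proof.* For conventional GMM, Assumption 4 holds with $\xi$ a function of $Z$, so $b_\Xi=0$. For two-step GMM, use
$$g_i(\theta)g_i(\theta)'=Z_iZ_i'\big(\tau^2+2\kappa1\{Y_i\le W_i'\theta\}\big).\tag{2}$$
Proposition 1 and Lemma A.1 verify Assumption 4 with
$$\xi_i=-\Omega^{-1}\Big(g_ig_i'-\Omega-2\kappa\sum_{j=1}^k\mathbb E[fZZ'W_{[j]}]\,(\bar Hg_i)_{[j]}\Big)\Omega^{-1},$$
where $[j]$ denotes a coordinate. Substitute this into $b_\Xi$, using $I-GH=\Omega P$ and $\bar H\Omega P=\bar H-H$. $\square$

The formulas simplify in the structural IVQR model. There $\Pr(Y\le W'\theta_0(t)|Z)=t$ for all $t$ near $\tau$.

**Corollary 2.** *Suppose in addition that this restriction holds, that $\theta_0(t)$ is differentiable at $\tau$, and that the first instrument equals one. For a new independent observation,*
$$\Pr(Y_{n+1}\le W_{n+1}'\hat\theta)=\tau+\Big(\frac12-\tau\Big)\frac{D}{n}+o\Big(\frac1n\Big),$$
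*where $D$ is as follows.*

| Estimator | $D$ |
|---|---|
| Conventional GMM | $2k-m$ |
| EL | $k$ |
| Two-step GMM, ET | $m$ |
| CUE | $2m-k$ |

*Proof.* A Taylor expansion, Theorem 1, and Proposition 1 show that the probability equals
$$\tau+n^{-1}\big(e_1'Gb+\tfrac12\mathbb E[\dot fW'VW]\big)+o(n^{-1}).$$
Let $\dot\theta$ be the derivative of $\theta_0(t)$ at $\tau$. Differentiating the restriction gives $\mathbb E[fW'\dot\theta|Z]=1$. Hence $\tau(1-\tau)G\dot\theta=\Omega e_1$, which implies $e_1'GH=e_1'$ and $e_1'GA^{-1}=\tau(1-\tau)\dot\theta'$.

Also $\tau(1-\tau)\mathbb E[Z'PZ]=\mathrm{tr}(P\Omega)=m-k$ and $HG=\bar HG=I$. It follows that
$$\begin{aligned}
e_1'Gb_I&=\kappa k-\tfrac12\mathbb E[\dot fW'VW],&e_1'Gb_G&=-\kappa(m-k),\\
e_1'Gb_\Omega&=2\kappa(m-k),&e_1'Gb_W&=0.
\end{aligned}$$
The table follows by addition. $\square$

**Example 2 (Example 1 continued).** Add an irrelevant instrument $Z_2$ that is independent of $Y$ and uniform with mean zero and variance $\sigma^2>0$. With identity weights, $b_I=\kappa$ and $b_G=-\kappa\sigma^2$. The bias is $\kappa(1-\sigma^2)/n+o(1/n)$. The term $j-n\tau$ has disappeared, although the first sample moment still lies on a lattice. $\square$

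### 4.2 Comparison with the literature

The components $b_I,b_G,b_\Omega,b_W$ correspond to those of Newey and Smith (2004). To obtain ours from theirs, replace the derivative of $g_i$ by $\delta(\varepsilon_i)Z_iW_i'$, where $\delta$ is the Dirac function. Wherever $g_i$ multiplies this derivative, replace it by $\kappa Z_i$, the midpoint of its jump.

Generalized functions have been used heuristically for quantile estimators by Phillips (1991) and Lee, Ullah, and Wang (2018). FGW point out that such calculations miss terms of order $1/n$, as Example 1 shows. Theorem 1 identifies a setting in which the midpoint calculation gives the whole bias. When $m=k$, the expression $b_I$ reduces to the two estimable components in FGW's formula. Our proofs do not use their results.

Whang (2006) and Kaplan and Sun (2017) obtain higher-order results after smoothing the moments, which changes the estimator. Recent panel work (Arellano, Higgins, and Weidner, 2026; Chiang and Wu, 2026) corrects the bias caused by estimated fixed effects, which is a different problem.

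### 4.3 Feasible bias correction

For the estimators above, $b$ is a smooth function of moments of $g$ and of finitely many quantities $\mathbb E[f\psi]$ and $\mathbb E[\dot f\psi]$, where $\psi$ is a polynomial in $(W,Z)$. Estimate the moments of $g$ by sample moments at $\hat\theta$. Estimate the other quantities by
$$\frac1{nh}\sum_i\psi_iK(\hat\varepsilon_i/h)\qquad\text{and}\qquad-\frac1{nh^2}\sum_i\psi_i\dot K(\hat\varepsilon_i/h).$$
Here $\hat\varepsilon_i=Y_i-W_i'\hat\theta$, $h=n^{-1/7}$, and $K$ is a compactly supported $C^2$ density. Let $\hat b$ be the plug-in estimate, set to zero if it is undefined or larger than $n$ in norm.

**Corollary 3.** *For GEL and the estimators in Corollary 1, $\mathbb E(\hat\theta-\hat b/n)=\theta_0+O(n^{-1-c})$ for some $c>0$.*

*Proof.* Replacing $\hat\theta$ by $\theta_0$ changes the kernel averages by $\tilde O(n^{-1/2}h^{-3})$. At $\theta_0$, their bias is $O(h)$ and their fluctuation is $\tilde O(n^{-1/2}h^{-2})$. The other sample moments have error $\tilde O(n^{-1/2})$. Thus $\mathbb E|\hat b-b|\lesssim n^{-1/14}$, and Theorem 1 applies. $\square$

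## 5 Implications for empirical practice

Away from the median, each overidentifying instrument shifts the attained quantile level by a known amount. Conventional GMM is pushed toward the tail. Two-step GMM and ET are pushed toward the median by the same amount, and CUE by twice that amount. EL is unaffected. At the median, all five estimators have bias $b_I/n$ in the structural model, whatever the degree of endogeneity.

To use the correction, a researcher should report a center of the minimizing cell, since a solver's default corner need not be symmetric.

The results hold for fixed $m$ and $\tau$, and they do not cover purely discrete instruments. The density condition in Assumption 3 can always be enforced by adding independent, centered uniform noise of any fixed size to $Z_2$. This preserves the validity of the instruments, although smaller noise may require a larger sample for the approximation to be accurate.

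# Appendix

Assumptions 1–4 are maintained throughout. We replace $Z$ by $\Xi^{1/2}Z$, which leaves the bias formulas unchanged. Thus $\Xi=I$, and $P=I-GH$ is an orthogonal projector.

Let $\mathcal E=\Xi^{1/2}(\{0\}\times\mathbb R^{m-k})$, defined with the original $\Xi$, be the space in which the continuous instruments vary. By Assumption 3, it is complementary to the range of $G$. Hence, whenever $G'y=0$ and $y\ne0$, the normalized projection $\omega$ of $y$ on $\mathcal E$ satisfies $y'\omega\ge c|y|$.

We use local units $u=n(\theta-\theta_0)$, $\hat u=n(\hat\theta-\theta_0)$, and $x_i=n\varepsilon_i$. Set
$$\mathcal U=\{|u|\le\sqrt n\log^2n\},\qquad B=\sqrt n\log^3n .$$
Observation $i$ is *near* if $|x_i|\le B$, and *far* otherwise. Far observations contribute a constant to $S$ on $\mathcal U$.

The symbol $\mathbb E_\circ$ integrates over a generic observation with other random quantities held fixed. Every variable whose mean we take has a second moment bounded by a power of $n$. Exceptional events therefore contribute $O(n^{-a})$ for every $a$, and we omit these contributions.

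## A Localization, proofs

Let $\varphi(\zeta)\propto\exp\{-1/(c^2-|\zeta|^2)\}$ be a density on a small ball in $\mathcal E$. Consider a near observation and condition on $(\varepsilon,W,Z_1)$. By Assumptions 1 and 3, the density of its continuous instruments is bounded. It also dominates $2c_0$ times a translate of $\varphi$, where $c_0>0$ and the translation depends only on $(W,Z_1)$.

We can therefore introduce Bernoulli$(c_0)$ variables $\chi_i$, independent of $(\varepsilon_i,W_i,Z_{1i})$, with the following property. When $\chi_i=1$, the vector $Z_i$ is a function of $(W_i,Z_{1i})$ plus an independent $\zeta_i\sim\varphi$. We call these observations *movable*.

W.o.p., every $\zeta_i$ is at distance at least $\log^{-2}n$ from the boundary of the ball. Within half that distance of $\zeta_i$, the first two derivatives of $\log\varphi$ are $\tilde O(1)$. Symmetry and Hoeffding's inequality then give, for coefficients $q_i\in\mathcal E$ not depending on the $\zeta_i$,
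$$\sum_iq_i'\nabla\log\varphi(\zeta_i)\lesssim\Big(\sum_i|q_i|^2\Big)^{1/2}.\tag{3}$$

**Lemma A.1.** *The following hold w.o.p., uniformly over points and balls centered in $\mathcal U$.*

*(i) For each fixed bounded function $\psi$ of $(W,Z)$,*
$$\sum_i\psi_i\big(1\{x_i\le W_i'u\}-1\{x_i\le W_i'\tilde u\}\big)=\mathbb E[f\psi W'](u-\tilde u)+\tilde O\big(\sqrt{1+|u-\tilde u|}\big).$$
*The same holds for $\psi_i=\chi_iW_i$, with slope $c_0\mathbb E[fWW']$.*

*(ii) A ball of radius $r\ge1$ meets $\tilde O(r)$ hyperplanes and $\tilde O(r^k)$ cells.*

*(iii) There are $c_1>0$ and a power $r_0$ of $\log n$ such that, for $r\ge r_0$, two balls of radius $c_1r$ with centers between $r/2$ and $4r$ apart are separated by between $cr$ and $Cr$ movable hyperplanes. In particular, cells meeting $\mathcal U$ have diameter $\tilde O(1)$.*

*(iv) At least $cB$ movable observations have $x_i\in[B/2,B]$.*

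*Proof.* For fixed points at distance $r$, the sum in (i) has bounded terms and variance $O(r)$. Its mean differs from the stated one by $O(rB/n)=\tilde O(\sqrt r)$. The counts in (ii)–(iv) are binomial. In (iii) the mean is of order $r$ for small $c_1$, because $\mathrm{rank}\,G=k$ implies $\inf_{|a|=1}\mathbb E|W'a|>0$.

Apply Bernstein's inequality and a union bound over a grid of unit mesh. Moving off the grid changes each sum by at most a constant times the number of hyperplanes meeting a ball of bounded radius, which is $\tilde O(1)$. Finally, $j$ hyperplanes create $O(1+j^k)$ cells. $\square$

Define
$$\mu=\mathbb E\sum_{\rm near}Z_i\big(1\{x_i\le0\}-\tfrac12\big)=O(B^2/n).$$

**Lemma A.2.** *There is $\Gamma\sim N(0,n\Omega)$, independent of the near observations, with the following properties. Let $\mathcal F$ be generated by $\Gamma$, the far observations, and the number $N$ of near observations. Given $\mathcal F$, the near observations are i.i.d. On $\mathcal U$ we have $S=S^0+d$, where*
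$$S^0(u)=\Gamma+\kappa\Big(\sum_{\rm near}Z_i-\mathbb E\sum_{\rm near}Z_i\Big)+\sum_{\rm near}Z_i\big(1\{x_i\le W_i'u\}-\tfrac12\big).\tag{4}$$
*The vector $d$ is $\mathcal F$-measurable, $d\lesssim1$, and $\mathbb Ed=-\mu$.*

*Proof.* We use the theorem of Zaitsev (1987), combined with Strassen's theorem. For each $x>0$, a sum of independent, centered, uniformly bounded vectors can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Ce^{-x/C}$. The constant depends only on the bound and the dimension.

Apply this with $x=\log^2n$ to $F=\sum_{\rm far}g_i$, conditionally on $N$. Each summand has mean $O(B/n)$ and covariance $\Omega+O(B/n)$. Also $N\lesssim\sqrt n$ and $N-\mathbb EN\lesssim n^{1/4}$. Rescaling the Gaussian vector to covariance $n\Omega$ thus gives $F-\mathbb EF-\Gamma\lesssim1$.

The conditional law of $\Gamma$ does not depend on $N$, which proves independence. Finally, $\mathbb ES(0)=0$ gives $d=F-\mathbb EF-\Gamma-\mu$. $\square$

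Put
$$u_0=-H\Gamma,\qquad y=P\Gamma,\qquad r_*=(|y|+n^{1/4})^{2/3}\lesssim n^{1/3}.$$
By Lemma A.1 and Bernstein's inequality, on $\mathcal U$,
$$S^0(u)=y+G(u-u_0)+M(u),\qquad M\lesssim n^{1/4},\qquad M(u)-M(\tilde u)\lesssim\sqrt{1+|u-\tilde u|}.\tag{5}$$
Let $T^0$ be the point selected by the symmetric rule in the cell minimizing $|S^0|^2$ on $\mathcal U$. Set $T^0=0$ on the exceptional event that this does not give a point of $\mathcal U$.

**Lemma A.3.** *For any field $S^0$ satisfying (5), there is a point $u_*$ with $u_*-u_0\lesssim n^{1/4}$ and $HS^0(u_*)\lesssim1$ such that, on $\mathcal U$,*
$$|S^0(u)|^2-|S^0(u_*)|^2\ge c|u-u_*|^2-\tilde O(r_*^2).\tag{6}$$

*Proof.* Starting at $u_0$, iterate the map $u\mapsto u^+=u-HS^0(u)=u_0-HM(u)$. All iterates lie within $\tilde O(n^{1/4})$ of $u_0$, and
$$HS^0(u^+)=H\{M(u^+)-M(u)\}\lesssim\sqrt{1+|HS^0(u)|}.$$
Each step therefore halves $|HS^0|$ until it is $\tilde O(1)$. Let $u_*$ be the resulting point.

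With $r=|u-u_*|$, expand the square using $G'S^0(u_*)\lesssim1$ and $S^0(u_*)\lesssim r_*^{3/2}$. The left side of (6) is at least $cr^2-\tilde O(1+r)-\tilde O(r_*^{3/2}\sqrt{1+r})$. Young's inequality gives (6). $\square$

**Lemma A.4.** *Proposition 1 holds, and $\hat u-T^0\lesssim r_*$. There is an $\mathcal F$-measurable $v\lesssim1$ such that $\Delta=Q_n-|S^0|^2$ satisfies*
$$\Delta(u)-\Delta(\tilde u)=2v'(u-\tilde u)+\tilde O\big(\sqrt{1+|u-\tilde u|}\big)\tag{7}$$
*for $u,\tilde u$ within $\tilde O(n^{1/3})$ of $u_0$. Up to $\tilde O(n^{-1/4})$,*
$$-A^{-1}\mathbb Ev=\begin{cases}H\mu+b_\Xi&\text{for GMM},\\ H\mu-b_G+(1+\rho_3/2)b_\Omega&\text{for GEL}.\end{cases}$$

*Proof.* **Step 1 (the criteria).** For GEL we have $\Omega=I$. Let $\hat\Omega(u)=n^{-1}\sum_ig_i(u)g_i(u)'$. Uniformly on $\mathcal U$, the second and third sample moments of $g_i(u)$ are within $\tilde O(n^{-1/2})$ of the moments of $g$.

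By concavity, the optimal $\lambda$ is $O(|S|/n)$. Expanding $\rho$ and maximizing gives
$$Q_n=|S|^2-S'(\hat\Omega-I)S-\frac{\rho_3}{3n}\mathbb E_\circ(g'S)^3+\tilde O(1).\tag{8}$$
The quartic remainder and the effect of the cubic term on the optimal $\lambda$ both contribute $O(n^2|\lambda|^4)=\tilde O(1)$. For GMM, $Q_n=|S|^2+S'(\hat\Xi-I)S$.

In both cases $S=S^0+d$, Lemma A.1, and (2) give $\Delta(u)-\Delta(\tilde u)\lesssim1+|u-\tilde u|$ on $\mathcal U$.

**Step 2 (localization).** W.o.p., $Q_n\ge c|S|^2$ on $\Theta$. For GEL, take $\lambda=-cS/n$ to see this. Also $Q_n(0)\le Cn\log^2n$ w.o.p.

The exponential inequality for VC classes gives $\sup_\Theta|S-\mathbb ES|\le\sqrt n\log n$ w.o.p. Identification and $\mathrm{rank}\,G=k$ give $|\mathbb ES(u)|\ge c|u|$. Hence $|\hat u|\le C\sqrt n\log n$ w.o.p.

Step 1 and (6) now place $\hat u$ and $T^0$ within $\tilde O(r_*)$ of $u_*$. Since $\Gamma=S(0)+\tilde O(n^{1/4})$, Proposition 1 follows.

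**Step 3 (the slope).** In the region of (7), $S=y+\tilde O(n^{1/3})$. Writing $r=|u-\tilde u|$, we also have $rn^{-1/6}\lesssim\sqrt{1+r}$.

For GMM, let $\bar\xi$ be $n^{-1}\sum_i\xi_i$ with the sum over near observations replaced by its mean. This replacement costs $\tilde O(n^{-3/4})$. By (5) and Assumption 4, equation (7) holds with
$$v=G'd+G'\bar\xi y.$$

For GEL, define $\bar\Omega$ in the same way from $g_ig_i'-I$, and add $2\kappa n^{-1}\mathbb E_\circ[fZZ'(W'u_0)]$. By (2) and Lemma A.1, $\hat\Omega(u)-I=\bar\Omega+\tilde O(n^{-2/3})$, and
$$\hat\Omega(u)-\hat\Omega(\tilde u)=2\kappa n^{-1}\mathbb E_\circ[fZZ'\,W'(u-\tilde u)]+\tilde O(\sqrt{1+r}/n).$$
Taking increments in (8) gives (7) with
$$v=G'd-G'\bar\Omega y-\frac\kappa n\mathbb E_\circ[fW(Z'y)^2]-\frac{\rho_3}{2n}G'\mathbb E_\circ[g(g'y)^2].$$

Since $y=P\sum_ig_i+\tilde O(n^{1/4})$, we have $\mathbb E[\bar\xi y]=\mathbb E[\xi Pg]+\tilde O(n^{-1/4})$. For GEL, $\mathbb E[yy']=nP$ and $\mathbb E[u_0y']=0$, and so $\mathbb E[\bar\Omega y]=\mathbb E[gg'Pg]+\tilde O(n^{-1/4})$. Together with $\mathbb Ed=-\mu$, these identities give the stated means. $\square$

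## B Stability of minimizers, proofs

Let $\mathcal Y=\{|y|\ge n^{0.26}\}\in\mathcal F$. The Gaussian vector $y/\sqrt n$ has rank $m-k\ge1$, so
$$\Pr(\mathcal Y^c)\le Cn^{-0.24},\qquad\mathbb E[1_{\mathcal Y}/|y|]\lesssim n^{-1/2},\qquad\mathbb E[r_*1_{\mathcal Y^c}]\le Cn^{-0.06}.\tag{9}$$

Set $R=n^{1/3}(\log n)^{C_1}$, with $C_1$ large. Given a center $u^\circ$, the *local ball* is $\{|u-u^\circ|\le R/\log n\}$. The *local observations* are those with $|x_i-W_i'u^\circ|\le R$. Only their hyperplanes meet the local ball.

On $\mathcal Y$, we reproduce the slope $v$ by moving instruments. Take the center $u_0$ and define, for $t\in[0,1]$,
$$a=\frac{(c_0\mathbb E[fWW'])^{-1}v}{y'\omega}\lesssim\frac1{|y|},\qquad Z_i^t=Z_i+t\chi_i1\{i\text{ local}\}(a'W_i)\,\omega .\tag{10}$$
Let $S^t$ be (4) with $Z_i^t$ in place of $Z_i$ and the same centering constant. Define $T^t$ from $S^t$ as $T^0$ was defined from $S^0$.

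Increments of $S^t-S^0$ over distance $r$ are $\tilde O(\min(1+r,R)/|y|)$. Thus $S^t$ satisfies (5), and Lemma A.3 applies to it.

Conditionally on $\mathcal F$ and all $(x_i,W_i,Z_{1i})$, the continuous components of the $Z_i^t$ are independent with bounded densities. The difference of $|S^t|^2$ between two cells is a polynomial in these components. It is nonzero because it contains a cross term between a separating observation and one from Lemma A.1(iv). The minimizing cell is therefore unique w.o.p.

In the rest of this appendix, write $Q=|S^t|^2$ and $T=T^t$. All bounds are uniform in $t$. The next lemma is a multiscale analog of the winner-gap bounds of Beier and Vöcking (2006).

**Lemma B.1.** *On $\mathcal Y$, the following hold.*

*(i) For $\mathcal F$-measurable $r$ and $\delta$ with $r_0\le r\lesssim r_*$ and $\delta\ge1/n$,*
$$\Pr\big(\exists u:\ r\le|u-T|\le2r,\ Q(u)\le Q(T)+\delta|y|\sqrt r\ \big|\ \mathcal F\big)\lesssim\delta .$$

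*(ii) With conditional probability $1-\tilde O(n^{-c})$, every other cell within distance $r_0$ of $T$ has $Q>Q(T)+n^{-1/10}|y|$.*

*Proof.* **Step 1 (a shift that preserves the minimizer).** Cover $\mathcal U$ by balls of radius $c_1r/2$ with bounded overlap. Consider two of them, $B_1$ and $B_2$, with centers between $r/2$ and $4r$ apart. Each $B_1$ has a bounded number of such partners. After increasing $r_0$, any cell whose closure meets $B_j$ lies in the concentric ball $2B_j$.

Condition on everything except the $\zeta_i$. Take the movable hyperplanes separating $2B_1$ from $2B_2$, whose number is of order $r$. Shift each corresponding $\zeta_i$ by $\pm\sigma\omega/\sqrt r$. Choose the sign so that $\omega'S^t$ rises on the far side of that hyperplane relative to $2B_1$.

Next shift the $\zeta_i$ in Lemma A.1(iv) by a common multiple of $\omega$, chosen to leave $S^t$ unchanged on $2B_1$. This is possible because each of these observations contributes $-\tau Z_i$ throughout $\mathcal U$.

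The total shift is $\sigma q$, where $q$ does not depend on $\zeta$ and $|q|^2\le C(1+r/B)\le C$. Its effect is
$$S^t(u)\ \longmapsto\ S^t(u)+\sigma j(u)\,\omega/\sqrt r ,$$
where $0\le j\le Cr$, $j=0$ on $2B_1$, and $j\ge cr$ on $2B_2$.

For $|u-T|\lesssim r_*$, we have $S^t(u)-y\lesssim r_*+n^{1/4}$, and hence $\omega'S^t(u)\ge c|y|$ on $\mathcal Y$. In this region the shift cannot decrease $Q$, and on $B_2$ it increases $Q$ by at least $c\sigma|y|\sqrt r$.

Outside a sufficiently large region of this form, (6) gives $Q(u)-Q(T)\ge c|u-T|^2$. The shift changes $Q(u)$ there by at most $C\sigma\sqrt r(|y|+|u-T|)$. Since $|y|\sqrt r\lesssim r_*^2$, the minimizing cell is unchanged for $0\le\sigma\le\sigma_0=\log^{-C}n$.

By (3) and a Taylor expansion, we may also choose $\sigma_0$ so that the joint density at $\zeta+\sigma q$ is at least half the density at $\zeta$.

**Step 2 (proof of (i)).** Let $\mathcal A$ be the set of $\zeta$ for which the bounds used in Step 1 hold, $T\in B_1$, and $\min_{B_2}Q\le Q(T)+\delta|y|\sqrt r$.

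A shift of size between $C\delta$ and $\sigma_0$ takes every point of $\mathcal A$ out of $\mathcal A$. The translates $\mathcal A+lC\delta q$, for integers $0\le l\le\sigma_0/(C\delta)$, are therefore disjoint. Each lies in $\{T\in B_1\}$ and has probability at least $\Pr(\mathcal A)/2$. Hence $\Pr(\mathcal A)\lesssim\delta\Pr(T\in B_1)$. Summing over pairs of balls proves (i).

**Step 3 (proof of (ii)).** Let $\mathcal N(h)=\{u\in\mathcal U:|S^t(u)|\le\min|S^t|+h\}$. For constant $h$, summing (i) over dyadic $r$ with $\delta=C/\sqrt r$ gives
$$\Pr(\mathrm{diam}\,\mathcal N(h)>r_1\mid\mathcal F)\lesssim r_1^{-1/2}.\tag{11}$$

Now condition on $\mathcal F$ and all $(x_i,W_i,Z_{1i})$. For distinct cells $C_a,C_b$ within distance $r_0$, choose a separating hyperplane $i$. Let $S^{(i)}$ be $S^t$ with observation $i$ deleted, and define $\mathcal N^{(i)}$ from it. There is a constant $h$ with $|S^{(i)}-S^t|\le h$.

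Let $\mathcal D_{ab}$ be the event that $C_a\subset\mathcal N^{(i)}(2h)$, that $\mathrm{diam}\,\mathcal N^{(i)}(2h)\le r_1$, and that $\omega'S^{(i)}\ge c|y|$ on both cells. This event does not depend on $Z_i^t$. We have
$$\mathcal N(0)\subset\mathcal N^{(i)}(2h)\subset\mathcal N(4h).$$
So, apart from exceptional events, $\mathcal D_{ab}$ holds whenever $C_a$ is minimizing and $\mathrm{diam}\,\mathcal N(4h)\le r_1$. Conversely, $\mathcal D_{ab}$ places $C_a$ within $r_1$ of $T$. Lemma A.1(ii) then gives $\sum_{a,b}1_{\mathcal D_{ab}}\lesssim r_1^k$.

On $\mathcal D_{ab}$, the derivative of $Q(C_a)-Q(C_b)$ with respect to $Z_i^t$ along $\omega$ has constant sign and absolute value at least $c|y|$. Because the density is bounded, the event $|Q(C_a)-Q(C_b)|\le n^{-1/10}|y|$ has conditional probability $O(n^{-1/10})$.

With (11), the failure probability in (ii) is $\tilde O(r_1^{-1/2}+r_1^kn^{-1/10})$. Take $r_1=n^{1/(20k)}$. $\square$

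**Lemma B.2.** *Let $T'\in\mathcal U$ be random and $r=|T'-T|$. Suppose that on $\mathcal Y$*
$$Q(T')-Q(T)\lesssim\alpha\sqrt{1+r}+\beta r ,$$
*with $\mathcal F$-measurable $1\le\alpha\le|y|$ and $\beta\ge0$. Then, on $\mathcal Y$,*
$$\mathbb E\big[r\,1\{r\ge r_0\}\mid\mathcal F\big]\lesssim\alpha|y|^{-1/3}+\beta .$$

*Proof.* By (6), $r\lesssim r_*+\beta$. This suffices if $\beta\ge r_*$. Otherwise apply Lemma B.1(i) at each dyadic scale $s\lesssim r_*$. The contribution of that scale is $\tilde O(s(\alpha+\beta\sqrt s)/|y|)$. Sum over scales and use $r_*\le C|y|^{2/3}$. $\square$

**Lemma B.3.** *Consider a local ball centered within $\tilde O(n^{1/4})$ of $u_0$. Suppose that on this ball*
$$S^t(u)=\bar y+G(u-\bar u)+\bar M(u),\qquad\bar M\lesssim\beta,$$
*where $n^{1/6}\le\beta\le n^{1/4}$ is deterministic, $G'\bar y=0$, and $\bar y-y$ and $\bar u-u_0$ are $\tilde O(n^{1/4})$. Let $L$ minimize the linearized criterion*
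$$|G(u-\bar u)|^2+2\bar y'S^t(u)\tag{12}$$
*over the ball. Then $\mathbb E(|T-L|\mid\mathcal F)\lesssim\beta$ on $\mathcal Y$. For $t=0$, we also have $\mathbb E|T-L|\lesssim\beta$.*

*Proof.* Comparing (12) at $L$ and at $\bar u$, and using (5), gives $L-\bar u\lesssim r_*$. Since $HS^t(u_*)\lesssim1$, we have $u_*-\bar u\lesssim\beta$, and so $T-\bar u\lesssim r_*+\beta$. For large $C_1$, the point $T$ lies in the ball.

Up to a constant, $Q$ minus (12) equals $2\bar M(u)'G(u-\bar u)+|\bar M(u)|^2$. Its increment between $T$ and $L$ is $\tilde O((r_*+\beta)\sqrt{1+r}+\beta r)$, where $r=|T-L|$. By optimality of $L$, the same bound holds for $Q(L)-Q(T)$.

Lemma B.2 proves the first claim, because $r_*|y|^{-1/3}\lesssim n^{1/6}$. On $\mathcal Y^c$, use $T-L\lesssim r_*+\beta$ and (9). $\square$

## C Higher-order bias, proofs

We use two standard total variation bounds. The distance between Binomial$(N,p)$ and Poisson$(Np)$ is at most $p$. The distance between Poisson processes with intensities $\Lambda$ and $(1+\delta)\Lambda$ is at most $C(\int\delta^2d\Lambda)^{1/2}$.

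**Lemma C.1.** *For some $c>0$, $\mathbb E\hat u=\mathbb ET^0-A^{-1}\mathbb Ev+O(n^{-c})$.*

*Proof.* By Lemma A.4 and (9), the event $\mathcal Y^c$ contributes $\tilde O(n^{-0.06})$ to $\mathbb E(\hat u-T^0+A^{-1}v)$. We work on $\mathcal Y$, conditionally on $\mathcal F$.

**Step 1 (replacing $\hat u$ by $T^1$).** Put $E=S^1-S^0$ and $\beta=n^{1/3}/|y|$. By Lemma A.1 and (10), on the local ball at $u_0$ we have $E\lesssim\beta$ and
$$E(u)-E(\tilde u)=\frac{v'(u-\tilde u)}{y'\omega}\,\omega+\tilde O\big(\sqrt{1+r}/|y|\big),\qquad r=|u-\tilde u|.$$
Also $S^1+S^0=2y+\tilde O(n^{1/3})$, and the increments of this sum are $\tilde O(1+r)$. The increment of $|S^1|^2-|S^0|^2=(S^1+S^0)'E$ is therefore
$$2v'(u-\tilde u)+\tilde O\big(\sqrt{1+r}+\beta(1+r)\big).$$
By (7), the increments of $Q_n-|S^1|^2$ are $\tilde O((1+\beta)\sqrt{1+r}+\beta r)$.

Since $\hat u$ minimizes $Q_n$, Lemma B.2 applies with $T'=\hat u$ and $t=1$. If $|\hat u-T^1|<r_0$, the gap in $|S^1|^2$ between their cells is $\tilde O(1+\beta)$, which is below $n^{-1/10}|y|$. By Lemma B.1(ii), the two cells, and hence the two points, then coincide except with probability $\tilde O(n^{-c})$. Altogether,
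$$\mathbb E(|\hat u-T^1|\mid\mathcal F)\lesssim n^{1/3}/|y|+n^{-c}.\tag{13}$$

**Step 2 (replacing $T^t$ by a linearized minimizer).** Let $L^t$ minimize (12) on the local ball at $u_0$, with $\bar u=u_0$ and $\bar y=y$. By (5) and Lemma B.3,
$$\mathbb E(|T^t-L^t|\mid\mathcal F)\lesssim n^{1/4}.$$
For a bounded measurable function $\Phi$ of the near observations, write $\Phi^t$ for its value with instruments $Z_i^t$. Differentiating the shifted density of the $\zeta_i$ gives
$$\mathbb E(\Phi^1-\Phi^0\mid\mathcal F)=\int_0^1\mathbb E(\Phi^t\ell\mid\mathcal F)\,dt,\qquad\ell=-\sum_{\rm local}\chi_i(a'W_i)\,\omega'\nabla\log\varphi(\zeta_i).\tag{14}$$
There are $\tilde O(n^{1/3})$ local observations, so (3) gives $\ell\lesssim n^{1/6}/|y|$. Taking $\Phi^t=T^t-L^t$ yields
$$\mathbb E(T^1-T^0\mid\mathcal F)=\mathbb E(L^1-L^0\mid\mathcal F)+\tilde O(n^{5/12}/|y|).\tag{15}$$

**Step 3 (evaluating the response).** Apply (14) to $\Phi^t=L^t-u_0$. The integrand depends only on the local observations and is $\tilde O(\sqrt n/|y|)$.

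Given $\mathcal F$, these observations form a binomial process with inclusion probability $\tilde O(n^{-1/6})$. Its intensity is
$$\frac{N}{\mathbb EN}\,f(x/n|w,z)\,dx\,P_{WZ}(dw,dz),$$
where $P_{WZ}$ is the law of $(W,Z)$. This is $1+\tilde O(n^{-1/4})$ times the homogeneous intensity $f(0|w,z)\,dx\,P_{WZ}(dw,dz)$. The same relative bound holds with the marks $\chi_i$ included, because the movable component is at most half of the conditional density.

The local process is thus within total variation distance $\tilde O(n^{-1/12})$ of the homogeneous Poisson process. Replacing it by that process changes (14) by $\tilde O(n^{5/12}/|y|)$.

Identity (14) also holds under the Poisson law, so it remains to compute $\mathbb EL^t$ under that law. The shifted process is homogeneous, with mean slope
$$G^t=G+tc_0\,\omega a'\mathbb E[fWW'],\qquad (G^t)'y=tv .$$
Extend it to all $x\in\mathbb R$. Bernstein's inequality on dyadic shells shows that the unrestricted minimizer of (12) lies in the local ball w.o.p. Proposition 2 now gives $\mathbb EL^t=u_0-tA^{-1}v$, up to a negligible error.

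Combining this with (13) and (15), we obtain
$$\mathbb E(\hat u-T^0\mid\mathcal F)=-A^{-1}v+\tilde O\big(n^{5/12}/|y|+n^{-c}\big).$$
Take expectations and use (9). $\square$

**Lemma C.2.** $\mathbb ET^0=-H\mu+b_I+b_G+\tilde O(n^{-1/12})$.

*Proof.* Write
$$U=\kappa\Big(\sum_{\rm near}Z_i-\mathbb E\sum_{\rm near}Z_i\Big),\qquad\tilde\Gamma=\Gamma+U,\qquad u_1=-H\tilde\Gamma,\qquad\eta=\frac\kappa n\Omega^{-1}\tilde\Gamma .$$
Then $U\lesssim n^{1/4}$, $\mathbb Eu_1=0$, and
$$S^0(u)=\tilde\Gamma+\sum_{\rm near}Z_i\big(1\{x_i\le W_i'u\}-\tfrac12\big).$$

**Step 1 (two reference laws).** Let $\mathbb P$ be the actual joint law of $\tilde\Gamma$ and the near observations. Under each of $\mathbb P_0$ and $\mathbb P_1$, let $\tilde\Gamma\sim N(0,n\Omega)$. Given $\tilde\Gamma$, let the near observations be Poisson on $|x|\le B$, with respective intensities
$$f(0|w,z)\,dx\,P_{WZ}(dw,dz)\qquad\text{and}\qquad f(x/n|w,z)e^{\eta'z}\,dx\,P_{WZ}(dw,dz).$$
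We claim that, w.o.p. under all three laws,
$$\frac{d\mathbb P}{d\mathbb P_1}=1+\tilde O(n^{-1/2}),\qquad\frac{d\mathbb P}{d\mathbb P_0}=1+\tilde O(n^{-1/4}).\tag{16}$$

By Stirling's formula, the ratio of the binomial and Poisson probabilities of $N$ is $1+\tilde O(n^{-1/2})$ whenever $N-\mathbb EN\lesssim n^{1/4}$. Under $\mathbb P$, the conditional density of $\tilde\Gamma$ relative to $N(0,n\Omega)$ is
$$\exp\Big\{\eta'\Big(\sum_{\rm near}Z_i-\mathbb E\sum_{\rm near}Z_i\Big)-\frac{U'\Omega^{-1}U}{2n}\Big\}.$$
Multiplying the Poisson intensity by $e^{\eta'z}$ produces the same linear term, with remainder $O(B|\eta|^2)$ in the exponent. Both remainders are $\tilde O(n^{-1/2})$. This proves the first assertion.

For the second, $\log(d\mathbb P_1/d\mathbb P_0)$ is a centered Poisson sum of $\tilde O(\sqrt n)$ terms of size $\tilde O(n^{-1/2})$, plus $\tilde O(n^{-1/2})$. Bernstein's inequality applies under each law. In particular, the three laws have the same overwhelming events.

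**Step 2 (reflection).** Take the local ball and the local observations at $u_1$. Define
$$s=\tilde\Gamma+\sum_{\text{near, not local}}Z_i\big(1\{x_i\le W_i'u_1\}-\tfrac12\big),\qquad\bar u=u_1-Hs,\qquad\bar y=Ps .$$
Apply Bernstein's inequality to the local observations under $\mathbb P_0$, conditionally on $\tilde\Gamma$. Uniformly on the local ball,
$$S^0(u)=s+G(u-u_1)+\tilde O(n^{1/6})=\bar y+G(u-\bar u)+\tilde O(n^{1/6}).$$
By Step 1, this also holds under $\mathbb P$. Comparison with (5) gives $s=y+\tilde O(n^{1/4})$.

Let $L$ be the corresponding minimizer of (12). Lemma B.3 gives $\mathbb E|T^0-L|\lesssim n^{1/6}$.

The map $(\tilde\Gamma,(x_i))\mapsto(-\tilde\Gamma,(-x_i))$ preserves $\mathbb P_0$. It changes $S^0(u)$ to $-S^0(-u)$ on cells and reverses the signs of $u_1$, $\bar u$, and $\bar y$. The minimizing cell is unique w.o.p., and so is $L$ by Proposition 2. Since the selection rule is symmetric, the map reverses the sign of $T^0-L$ w.o.p.

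The mean of $T^0-L$ under $\mathbb P_0$ is therefore negligible. By (16),
$$\mathbb E(T^0-L)\lesssim n^{-1/4}n^{1/6}=n^{-1/12}.$$
Since $|L-u_1|\le R$ and $\mathbb Eu_1=0$, a second use of (16) gives
$$\mathbb ET^0=\mathbb E_1(L-u_1)+\tilde O(n^{-1/12}),\tag{17}$$
where $\mathbb E_1$ denotes expectation under $\mathbb P_1$.

**Step 3 (the mean of $L$).** Under $\mathbb P_1$, condition on $\tilde\Gamma$ and the near observations that are not local. This fixes $\bar u$ and $\bar y$ and leaves the local observations Poisson.

Replace $f(x/n|w,z)$ in their intensity by $f(w'u_1/n|w,z)$. The relative change is $O(R/n)$, so the total variation error is $\tilde O(n^{-1/2})$. The mean of $L$ changes by $\tilde O(n^{-1/6})$.

The resulting process is homogeneous, with mean slope
$$G_1=G+\mathbb E_\circ\big[(\dot fW'u_1/n+f\eta'Z)ZW'\big]+\tilde O(n^{-1}).$$
As in Lemma C.1, Proposition 2 gives the conditional mean $\bar u-A^{-1}G_1'\bar y$. Since $G'\bar y=0$ and $\bar y=P\tilde\Gamma+\tilde O(n^{1/4})$,
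$$\mathbb E_1(L-u_1)=-H\mathbb E_1s-A^{-1}\mathbb E_1\mathbb E_\circ\big[(\dot fW'u_1/n+f\eta'Z)\,W\,Z'P\tilde\Gamma\big]+\tilde O(n^{-1/6}).\tag{18}$$

To evaluate $s$, integrate $z(1\{x\le w'u_1\}-\frac12)$ against the intensity under $\mathbb P_1$. Including the local window changes this integral by $O(R^2/n)$, because the window is symmetric about $w'u_1$.

Replacing $u_1$ by zero in the indicator gives the value $\mu+\tilde O(n^{-1/2})$. The remaining integral over $x$ runs from $0$ to $w'u_1$. Taylor's theorem therefore gives
$$\mathbb E_1(s\mid\tilde\Gamma)=P\tilde\Gamma+\mu+\mathbb E_\circ\Big[Z\Big(f(\eta'Z)(W'u_1)+\frac{\dot f\,(W'u_1)^2}{2n}\Big)\Big]+\tilde O(n^{-1/3}).\tag{19}$$

The required Gaussian moments are
$$\begin{aligned}
\mathbb E_1[u_1\eta']&=-\kappa H,&\mathbb E_1[u_1u_1']&=nV,\\
\mathbb E_1[\tilde\Gamma\eta']&=\kappa I,&\mathbb E_1[u_1\tilde\Gamma']&=-nH\Omega .
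\end{aligned}$$
By (19), the first term of (18) is $-H\mu+b_I+\tilde O(n^{-1/3})$. The second term is $b_G$. Substitution into (17) completes the proof. $\square$
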